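# Dynamic Servers on Loan

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *dynamic servers* problem, servers are cloned, moved and merged to meet online requests in a metric space, and each server pays one unit of rent per time step. Charikar, Halperin, and Motwani gave a deterministic $O(\min\{\log n,\log\rho\})$-competitive algorithm, where $n$ is the number of requests and $\rho$ is the ratio of the largest to the smallest distance between distinct requested points. We give a short, self-contained proof of this bound, with ratio $7+6\ln\min\{n,\rho\}$ in every metric space. It rests on a new algorithm: a request borrows a server from the nearest lender that will outlast the loan, keeps it for a time equal to the distance travelled, and sends it back. One number per request then accounts for service, rent and deletion, and a two-case inequality reduces the analysis to a standard packing bound. We also use that packing bound to prove the $O(\min\{\log n,\log\rho\})$ guarantee for the original algorithm.

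## 1 Introduction

We revisit the *dynamic servers* problem of Charikar, Halperin, and Motwani [4], a variant of the $k$-server problem in which an algorithm may hold as many servers as it is willing to rent. Their main result [4, Theorem 5.1] is that, with uniform rent, a deterministic procedure called Algorithm Counter is $O(\min\{\log n,\log\rho\})$-competitive in any metric space.

Their proof compares the algorithm with two different greedy Steiner trees. The service cost is handled by following a representative of each request through a space-time cone. The rental and merger costs are handled by presenting the requests in reverse order of deletion. Further arguments deal with surviving servers, with the dependence on $\rho$, and with the passage from continuous to discrete time. All of this is needed because the lifetime and final destination of a server depend on later requests.

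We fix both at the moment the server is created. A server fetched from distance $a$ stays for time $a$ and then goes back, so it costs at most $3a$. The return is possible only if the lender is still there, so we consider only lenders that will be. This restriction also supplies the analysis: *an earlier request is unable to lend to a later one exactly when their space-time distance exceeds the length of the earlier loan.*

Section 2 sets out the model. In Section 3, we prove the packing bound. In Section 4, we present Algorithm Loan and show that it is $(7+6\ln\min\{n,\rho\})$-competitive, which completes the proof. Since the theorem in [4] is stated for Algorithm Counter specifically, Section 5 proves the bound for that algorithm as well; nothing earlier depends on it. We use no result of [4] without proof.

Our arguments assume that rent does not vary with place or time. We do not address the lower bound of [4] or its offline results for the line.

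**Motivation and Applications.**

The model abstracts the trade-off between storing and transmitting data in video-on-demand [9], and the maintenance of kinematic data structures [5]. Discarding a copy is free in the first setting, while in the second the deletion of a server has a price. We work in the model with deletion costs. The analysis of Algorithm Loan applies to both.

**Previous Work.**

The closest work is [4], from which we take the model and the comparison with a connected graph in space-time. The space-time view goes back to Papadimitriou, Ramanathan, and Rangan [9]. With free deletion, Berman and Coulston [3] obtained an $O(\log n)$ ratio on the line, which Kantor and Kutten [7] improved to $O(\sqrt{\log n})$. Bar-Yehuda, Kantor, Kutten, and Rawitz [2] obtained a ratio logarithmic in the normalized diameter for general networks; our account of that paper follows [8, 12].

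The packing bound is classical. Its $\log n$ form is essentially the lemma of Rosenkrantz, Stearns, and Lewis [10] on nearest-neighbor tours, and arguments of this kind underlie the analyses of the greedy online Steiner tree [1, 6, 11]. Keeping a copy for a time proportional to the cost of fetching it is the familiar ski-rental rule. Versions of it appear in [8] for the directed line and in [12] for uniform transfer costs. A permanent copy at the origin is used in [7, 8]. What we have not seen elsewhere is the rule for choosing the lender, and the resulting Lemma 4.2.

## 2 The Dynamic Servers Problem

Let $(\mathcal M,d)$ be a metric space, with a single server initially at a point $o$. A server may be *moved*, at a cost equal to the distance travelled. It may be *cloned* in place for free, and two servers at the same point may be *merged* for free. At each time $t=1,\dots,m$, a possibly empty *batch* of requests arrives, one request at a time. Each request must be served, by having a server at its location, before the next is revealed. When the batch is over, the algorithm may perform further operations, and it then pays one unit of *rent* for each of its servers.

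We write the requests in order of arrival as $r_i=(p_i,t_i)$, for $1\le i\le n$, where $p_i$ is the location and $t_i$ is the time. Let $\delta$ and $\Delta$ be the smallest and largest distances between distinct requested points; if only one point is requested, put $\delta=\Delta=1$. Define
$$\rho=\Delta/\delta,\qquad \Lambda=1+\ln\min\{n,\rho\}.$$
None of these quantities is known to the algorithm.

Let OPT be the cost of an arbitrary fixed offline solution, which may be taken to be optimal. Every server descends from the initial one, so the moves of this solution link $o$ to all requested points. The solution also pays rent at every step. Hence
$$\mathrm{OPT}\ge m+d(o,p_1)\qquad\text{and}\qquad \mathrm{OPT}\ge\Delta. \tag{2.1}$$

## 3 The Space-Time Packing Bound

We regard the requests as points of $\mathcal M\times\mathbb R$ under the metric
$$D\big((p,t),(q,t')\big)=d(p,q)+|t-t'|.$$

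LEMMA 3.1. *Let $0<\lambda\le\Delta$. If $k$ requests are pairwise at $D$-distance at least $\lambda$, then $k\lambda\le 2\,\mathrm{OPT}$.*

*Proof.* For $k\le1$, use (2.1). Otherwise, draw the offline solution as a graph in space-time. A move from $p$ to $q$ at time $t$ is an edge from $(p,t)$ to $(q,t)$. A unit of rent paid at time $t$ for a server at $p$ is an edge from $(p,t)$ to $(p,t+1)$. This graph has total $D$-length OPT and contains every request. It is connected, since every server descends from the initial one.

Double the edges, take an Euler tour, and shortcut it to the $k$ given requests. The resulting cycle has length at most $2\,\mathrm{OPT}$, and each of its $k$ edges has length at least $\lambda$. □

Call nonnegative numbers $x_1,\dots,x_n$ *separated* if
$$D(r_i,r_j)\ge\min\{x_i,x_j\}\qquad\text{for all } i\ne j .$$

LEMMA 3.2. *If $x_1,\dots,x_n$ are separated and lie in $\{0\}\cup[\delta,\Delta]$, then $\sum_i x_i\le 2\Lambda\cdot\mathrm{OPT}$.*

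*Proof.* For $0<\lambda\le\Delta$, let $N(\lambda)$ be the number of indices $i$ with $x_i\ge\lambda$. Lemma 3.1 gives $N(\lambda)\le 2\,\mathrm{OPT}/\lambda$. So, for any $0<\theta\le\Delta$,
$$\sum_i x_i=\int_0^\Delta N(\lambda)\,d\lambda\;\le\;\int_0^\theta N(\lambda)\,d\lambda+2\,\mathrm{OPT}\cdot\ln\frac{\Delta}{\theta}.$$
For $\theta=\delta$, the last integral equals $\delta N(\delta)\le2\,\mathrm{OPT}$. For $\theta=\Delta/n$, it is at most $n\theta=\Delta\le\mathrm{OPT}$. Take the better of the two choices. □

## 4 The Online Problem

Algorithm Loan places a server $s_i$ at $p_i$ for each request $r_i$, and gives it a *due date* $e_i$. It serves $r_1$ by moving the initial server to $p_1$. This server is $s_1$, and it stays there for good: we set $e_1=\infty$ and $a_1=0$. After that, the algorithm follows two rules.

*(a) Borrowing.* When $r_i$ arrives, call an index $j<i$ *eligible* for $i$ if
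$$t_i+d(p_j,p_i)\le e_j .$$
The index $1$ is always eligible. Choose an eligible $j$ minimizing $d(p_j,p_i)$, and call $s_j$ the *lender*. Clone the lender and move the clone $s_i$ to $p_i$. Set
$$a_i=d(p_j,p_i),\qquad e_i=t_i+a_i .$$

*(b) Returning.* After batch $t$, and before paying rent, take the servers $s_i$ with $\lfloor e_i\rfloor=t$ in decreasing order of $i$. Move each one back to its lender and merge it into the lender.

The analysis has two parts. Lemma 4.1 shows that the algorithm is feasible and costs at most $\mathrm{OPT}+3\sum_i a_i$. Lemma 4.2 shows that the $a_i$ are separated. Each $a_i$ is a distance between requested points, so it lies in $\{0\}\cup[\delta,\Delta]$, and Lemma 3.2 gives $\sum_i a_i\le2\Lambda\cdot\mathrm{OPT}$. The two lemmas below therefore yield the main result.

THEOREM 4.1. *In any metric space, Algorithm Loan costs at most $(7+6\ln\min\{n,\rho\})\cdot\mathrm{OPT}$.*

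LEMMA 4.1. *Algorithm Loan is feasible, and its cost is at most $\mathrm{OPT}+3\sum_i a_i$.*

*Proof.* Let $s_j$ be the lender of $s_i$. Eligibility says that $e_j\ge e_i$, so $\lfloor e_j\rfloor\ge\lfloor e_i\rfloor\ge t_i$. Thus $s_j$ is present when $r_i$ arrives. As $j<i$, it is still present when $s_i$ is returned.

For $i\ge2$, the server $s_i$ travels distance $a_i$ at most twice and pays rent at most $\lfloor e_i\rfloor-t_i\le a_i$ times. The server $s_1$ costs $d(o,p_1)+m$, which is at most OPT by (2.1). □

LEMMA 4.2. *The numbers $a_1,\dots,a_n$ are separated.*

*Proof.* Let $j<i$. If $j$ is eligible for $i$, then
$$a_i\le d(p_j,p_i)\le D(r_j,r_i).$$
If it is not, then $j\ne1$ and $t_i+d(p_j,p_i)>e_j=t_j+a_j$, that is,
$$a_j<D(r_j,r_i).\qquad\square$$

The same proof applies when servers may be discarded for free, provided one always remains. Discarding a server adds no edge in Lemma 3.1, and the algorithm saves the return trips.

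## 5 The Analysis of Algorithm Counter

We now prove the bound for the algorithm of [4]. The cost accounting here follows that paper. We replace its representatives and cones by a single invariant, and its greedy Steiner trees by the packing bound.

Algorithm Counter runs in continuous time, from time $1$ to time $m+1$, with rent accruing at unit rate per server. Each server $s$ has a counter $c(s)$, which starts at $0$ and grows at unit rate. Let $s_0$ be the initial server. There are two kinds of events.

*(a) Service.* When $r_i$ arrives, a nearest server is cloned, and the clone $s_i$ is moved to $p_i$.

*(b) Merger.* Whenever two servers satisfy $c(s')\ge\max\{c(s),d(s,s')\}$, the server $s'$ is moved to $s$ and merged into it, and $c(s)$ is reset to $0$.

Simultaneous events may be taken in any order. To run the algorithm in discrete time, perform right after batch $t$ all mergers that fall before time $t+1$. This keeps the movement cost the same and does not increase the rent, so it suffices to analyze the continuous version.

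Each $s_i$ with $i\ge1$ stays at $p_i$ until it is merged away. Between events no merger applies, so any two servers then satisfy
$$d(s,s')>\max\{c(s),c(s')\}. \tag{5.1}$$
Adding the bounds of Lemmas 5.2 and 5.3 below gives the following theorem.

THEOREM 5.1. *In any metric space, Algorithm Counter costs at most $(47+8\ln\min\{n,\rho\})\cdot\mathrm{OPT}$.*

The charges that arise here need not be distances between requested points, so we first extend Lemma 3.2.

LEMMA 5.1. *Let $x_1,\dots,x_n$ be separated. Suppose each $r_i$ has an open time interval $J_i$ of length $x_i$ with $t_i$ as an endpoint, and that requests at the same location have disjoint intervals. Then $\sum_i\min\{x_i,\Delta\}\le(2\Lambda+8)\,\mathrm{OPT}$.*

*Proof.* Lowering numbers keeps them separated, so by Lemma 3.2 the terms with $x_i\ge\delta$ contribute at most $2\Lambda\cdot\mathrm{OPT}$.

Choose a maximal set $R$ of requests pairwise at $D$-distance at least $\delta$. Every $r_i$ is at distance less than $\delta$ from some $(p,t)\in R$, which forces $p_i=p$. If $x_i<\delta$, then also $J_i\subseteq(t-2\delta,t+2\delta)$. By disjointness and Lemma 3.1, the terms with $x_i<\delta$ contribute at most $4\delta|R|\le8\,\mathrm{OPT}$. □

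LEMMA 5.2. *The service cost is at most $(2\Lambda+9)\,\mathrm{OPT}$.*

*Proof.* We claim that at every time $\tau$ after $r_j$ is served, some server $s$ satisfies
$$d(p_j,s)+c(s)\le\tau-t_j .$$
Initially $s_j$ does. Both sides grow at the same rate, and a reset only lowers the left side. If $s$ is merged into another server, that server takes over, since it lies within distance $c(s)$ of $s$ and its counter becomes $0$. This proves the claim.

Let $b_i$ be the cost of serving $r_i$ for $i\ge2$, and put $b_1=0$. By the claim,
$$b_i\le D(r_j,r_i)\qquad\text{for all } j<i .$$
So the $b_i$ are separated, and the intervals $(t_i-b_i,t_i)$ are disjoint at each location. Lemma 5.1 therefore bounds $\sum_i\min\{b_i,\Delta\}$. Taking $j=i-1$ gives $b_i-\Delta\le t_i-t_{i-1}$, so the excesses over $\Delta$ total at most $m$. Finally, serving $r_1$ costs $d(o,p_1)$, and $m+d(o,p_1)\le\mathrm{OPT}$. □

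LEMMA 5.3. *The rental and merger costs total at most $(6\Lambda+30)\,\mathrm{OPT}$.*

*Proof.* Let $f_i$ be the time at which $s_i$ is merged away, or $m+1$ if it never is, and let $g_i$ be its counter at that moment. The rent equals $\sum_{i\ge0}g_i$ plus the counter values erased by resets. The merger of $s_i$ erases at most $g_i$ and moves a distance of at most $g_i$. So the cost in question is at most $3\sum_{i\ge0}g_i$.

We show that $g_1,\dots,g_n$ are separated. Let $i\ne j$, with $f_i\le f_j$ and $g_i>0$. If $t_j\ge f_i$, then $t_j-t_i\ge f_i-t_i\ge g_i$. Otherwise $s_i$ and $s_j$ are both present just before time $f_i$, and (5.1) gives $d(p_i,p_j)\ge g_i$.

The server $s_i$ occupies $p_i$ throughout $(t_i,t_i+g_i)$, so by (5.1) these intervals are disjoint at each location. Lemma 5.1 therefore bounds $\sum_{i\ge1}\min\{g_i,\Delta\}$. Again by (5.1), while the counter of one of $s_1,\dots,s_n$ exceeds $\Delta$, none of the others is present. So the excesses over $\Delta$ total at most $m$. As $g_0\le m\le\mathrm{OPT}$, we conclude that $\sum_{i\ge0}g_i\le(2\Lambda+10)\,\mathrm{OPT}$. □
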